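# Bisecting k-means Builds Trees of Constant Average Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what the bisecting $k$-means algorithm optimizes. Wang and Moseley proved that it approximates a revenue objective designed around its centroids. We show that it also approximates a classical objective: the average distortion with which a tree represents the pairwise distances of the data. For every input, in every dimension, the bisecting $k$-means tree admits edge lengths whose average distortion is at most an absolute constant. If no distance may be contracted, the worst-case average distortion in $\mathbb R^d$ is $\Theta(\sqrt{\log\log d})$. The upper bounds hold for optimal $2$-means splits and for splits found by a polynomial-time local search.

The objective separates popular algorithms sharply. Ward's method, which applies the same $k$-means criterion from the bottom up, can produce a tree on $n$ points whose average distortion is $2^{\Omega(n^{1/3})}$ under every choice of edge lengths.

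## 1 Introduction

A hierarchical clustering is a rooted binary tree whose leaves are the data points. Each node stands for the cluster of leaves below it. **Agglomerative algorithms**, such as single-linkage, average-linkage and Ward's method, build the tree by merging clusters. **Divisive algorithms** build it by splitting them. The standard divisive algorithm for Euclidean data is bisecting $k$-means, which splits every cluster by solving the $2$-means problem on it (Steinbach, Karypis, and Kumar 2000).

**Objective Functions:** Dasgupta (2016) proposed judging the whole tree by one global objective. Moseley and Wang (2017) and Cohen-Addad et al. (2019) showed that average-linkage is a constant approximation for two variants of this objective. Bisecting $k$-means can be a factor $\Omega(\sqrt n)$ from optimal for the first variant. The second says little about metric data, where every tree is a $\frac12$-approximation (Wang and Moseley 2020).

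**Divisive Algorithms:** Wang and Moseley (2020) therefore sought an objective that explains bisecting $k$-means and tells good trees from bad ones. Their Hierarchical-Revenue objective gives a pair up to one unit of revenue. The amount compares the distance between the two points with their distances to the centroids of the split that separates them. They proved that optimal $2$-means splits give a $\frac1{35}$-approximation.

Three issues remain. First, the objective is phrased in terms of the algorithm's own centroids. Naumov, Yaroslavtsev, and Avdiukhin (2021) observe that no natural global objective is known for the algorithm apart from this tailored one. Second, a pair loses at most one unit however badly it is placed, so a constant approximation may ruin most pairs. Third, optimal $2$-means is NP-hard (Dasgupta and Freund 2009).

**Trees as Summaries of Distances:** A much older way to judge a tree is to ask how well it reproduces the input distances (Sokal and Rohlf 1962; Fitch and Margoliash 1967). Put lengths on the edges, and call the factor by which a pair's path length differs from its true distance the *distortion* of the pair. This paper studies the problem of minimizing the average distortion. The problem makes no reference to centroids, and the penalty for a single pair is unbounded.

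**Results:** We prove the following.

- **Bisecting $k$-means is a constant approximation for average distortion** (Theorem 5.1). Its tree always has average distortion $O(1)$, independent of the number of points, the dimension and the spread. To our knowledge, no constant bound on average distortion was previously known for any standard hierarchical clustering heuristic.
- **The price of forbidding contraction is determined up to a constant** (Theorems 5.1 and 6.1). If at most an $\eta$ fraction of the pairs may be contracted, the worst case is $\Theta(\sqrt{\log\log\min\{d,1/\eta\}})$. In particular, no contraction is needed in fixed dimension.
- **Optimal splits are not required** (Theorem 7.1). A polynomial-time local search for $2$-means gives the same upper bounds. Arbitrary fixed points of Lloyd's iteration do not.
- **Top-down and bottom-up $k$-means are exponentially far apart** (Theorem 8.1). Ward's method can have average distortion $2^{\Omega(n^{1/3})}$. Single-linkage and random splitting also perform poorly.

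**Other Related Work:** Every finite metric has a non-contracting embedding into an ultrametric with constant average distortion (Abraham et al. 2005; Abraham, Bartal, and Neiman 2007). Those works choose their partitions in order to control distortion. Here the tree is dictated by $2$-means, which need not reduce diameters or isolate outliers, and only the lengths may be chosen. Cohen-Addad, Karthik C. S., and Lagarde (2020) give algorithms for worst-case ultrametric distortion and evaluate linkage heuristics experimentally. Großwendt, Röglin, and Schmidt (2019) analyze Ward's method for the flat $k$-means cost.

Several ingredients of our proof have precedents. Testing a split by moving a set of points across its separating hyperplane is the idea of Wang and Moseley (2020), and Telgarsky and Vattani (2010) study the single-point version. Lemma 5.3(a) is a resilience bound in the sense of Steinhardt, Charikar, and Valiant (2018). The anchors of Section 5 are a stopping-time construction of the kind used for martingales.

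## 2 Preliminaries

**Problem Input:** The input is a multiset $V$ of $n\ge2$ points in $\mathbb R^d$. We identify a node of a tree $T$ with its cluster, and write $S\to(A,B)$ for a split. A pair is *separated at* its least common ancestor. The *mass* of a cluster is $m(S)=|S|/n$. All constants hidden in asymptotic notation are absolute, and we have not tried to optimize them.

**$k$-means Objective:** Let $\rho(S)$ be the centroid of $S$ and let $\Delta(S)=\sum_{x\in S}\|x-\rho(S)\|^2$. For a partition of $S$ into nonempty sets $A$ and $B$, the *gain* is $G(A,B)=\Delta(S)-\Delta(A)-\Delta(B)$. We use the standard identities

$$G(A,B)=\frac{|A||B|}{|S|}\|\rho(A)-\rho(B)\|^2=\frac{|A||S|}{|B|}\|\rho(A)-\rho(S)\|^2. \tag{1}$$

Bisecting $k$-means recursively takes a split of maximum gain until only singletons remain. Ward's method starts from singletons and repeatedly merges two clusters $A,B$ with minimum $G(A,B)$. Ties are broken arbitrarily.

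## 3 Average Distortion: Comparing Tree Distances with Euclidean Distances

Let $\ell$ assign nonnegative lengths to the edges of $T$. Write $\ell(\cdot,\cdot)$ for the length of the path between two nodes.

**The Distortion of a Pair:** The *expansion* of $\{i,j\}$ is $\ell(i,j)/\|i-j\|$, and its *contraction* is the reciprocal. We set $0/0=1$ and $x/0=\infty$ for $x>0$. The distortion $\mathrm{dist}_\ell(i,j)$ is the larger of the two, as in Bartal, Fandina, and Neiman (2019). The pair is *contracted* if $\ell(i,j)<\|i-j\|$.

**The Global Objective:** A tree is scored by its best edge lengths.

**Definition 3.1 (Average Distortion).** The cost of $T$ is

$$\mathrm{cost}(T)=\inf_{\ell}\ \binom n2^{-1}\sum_{\{i,j\}\subseteq V}\mathrm{dist}_\ell(i,j).$$

For $\eta\in[0,1]$, let $\mathrm{cost}_\eta(T)$ be the same infimum over lengths that contract at most an $\eta$ fraction of the pairs.

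Thus $\mathrm{cost}_1=\mathrm{cost}$, while $\mathrm{cost}_0$ is the non-contracting notion of Abraham, Bartal, and Neiman (2007). Leaves need not be equidistant from the root. For a given tree, finding the best lengths for $\mathrm{cost}$ or $\mathrm{cost}_0$ is a convex program. Every tree has cost at least $1$, so an upper bound on the cost also bounds the approximation ratio.

## 4 Ground-truth Inputs

Cohen-Addad et al. (2019) regard ultrametric inputs as ground truth, and ask that their generating trees be optimal. A tree is *generating* if its nodes have weights $W$ that are zero at the leaves, do not increase away from the root, and satisfy $\|i-j\|=W(S)$ whenever $i,j$ are separated at $S$.

Average distortion has this property. Give the edge from $S$ to a child $A$ the length $(W(S)-W(A))/2$. Then $\ell(i,j)=\|i-j\|$ for every pair, so a generating tree has the optimal cost $1$.

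## 5 Bisecting $k$-means Approximates the Distortion Objective

This section proves the main theorem. Let $\Lambda(d,\eta)=\log_2\log_2(4+\min\{d,1/\eta\})$.

**Theorem 5.1.** *Let $T$ be a bisecting $k$-means tree for $V\subset\mathbb R^d$, or any tree whose splits are all stable (Definition 5.4). Then $\mathrm{cost}(T)=O(1)$. More generally, for every $\eta\in[0,1]$,*

$$\mathrm{cost}_\eta(T)=O\big(\sqrt{\Lambda(d,\eta)}\big).$$

The obvious lengths, the distances between consecutive centroids, do not work. On the cube $\{\pm1\}^d$ they give every leaf depth $d$, although all distances are $O(\sqrt d)$. Instead we place each node at an *anchor* that follows the centroid only when it must.

The proof has three steps. We show that a split separates few close pairs, then bound the movement of the anchors, and finally turn anchors into lengths. The lemmas are proved in Appendix A.

### Stable Splits

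For a real function $f$ on $S$, let $N_S(f)=\big(\frac1{|S|}\sum_{x\in S}|f(x)|^{3/2}\big)^{2/3}$.

**Definition 5.2.** For a unit vector $v$, let $f_v(x)=\langle v,x-\rho(S)\rangle$. The *width* of $S$ is $w(S)=\max_{\|v\|=1}N_S(f_v)$. We call $S$ *degenerate* if all its points coincide, that is, if $w(S)=0$.

**Lemma 5.3.** *For every cluster $S$:*

*(a) Every nonempty $U\subseteq S$ has $\|\rho(U)-\rho(S)\|\le w(S)(|S|/|U|)^{2/3}$.*

*(b) $N_S(\|\cdot-\rho(S)\|)\le d\,w(S)$.*

*(c) If $f_v\not\equiv0$, then some split obtained by thresholding $f_v$ has gain at least $|S|N_S(f_v)^2/16$.*

Consider a split of $S$ whose two centroids are at distance $D>0$. Let $X$ be either side and $Y$ the other. The signed distance to the hyperplane bisecting the centroids is

$$h_X(x)=\frac{\|x-\rho(Y)\|^2-\|x-\rho(X)\|^2}{2D}.$$

A *block* of $X$ is a nonempty set of the form $\{x\in X:h_X(x)\le t\}$, or of the form $\{x\in X:\|x-y\|\le r\}$ with $y\in Y$. A *block move* transfers a block other than $X$ itself to $Y$.

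**Definition 5.4.** A split of a nondegenerate cluster $S$ is *stable* if

1. $w(S)\le 6D$, and
2. no block move, from either side, multiplies the gain by more than $1+1/(32|S|^2)$.

Every split of a degenerate cluster is stable.

By (1), a split has gain at most $|S|D^2/4$. Lemma 5.3(c) then shows that an optimal split has $D\ge w(S)/2$. Hence optimal splits are stable. For the rest of the section, all splits of $T$ are stable.

The next lemma says that separated points are rarely much closer to each other than to the centroids.

**Lemma 5.5.** *Let $X,Y$ be the sides of a stable split of a nondegenerate $S$, in either order. No point of $X$ coincides with a point of $Y$. For $i\in X$, put*

$$R(i)=\|i-\rho(Y)\|,\qquad \psi(i)=\frac1{|Y|}\sum_{j\in Y}\frac{R(i)}{\|i-j\|}.$$

*Then $R(i)\ge\max\{D/2,\ \|i-\rho(X)\|,\ \|i-\rho(S)\|\}$, and $\frac1{|X|}\sum_{i\in X}\psi(i)^3=O(1)$.*

### Anchors

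Give each cluster the *tolerance*

$$\tau(S)=4\,w(S)\,m(S)^{-3/4}.$$

Light clusters receive extra tolerance because they contain few pairs. Define anchors from the top down, starting with $p(V)=\rho(V)$. A cluster $S$ inherits its parent's anchor if that anchor is within $\tau(S)$ of $\rho(S)$. Otherwise $p(S)=\rho(S)$, and we call $S$ a *jump*. In both cases $\|p(S)-\rho(S)\|\le\tau(S)$. In particular, the anchor of a leaf is its point.

Let $\eta_e=2^{1-2^e}$, so that $\eta_0=1$ and $\eta_{e}=\eta_{e-1}^2/2$. A cluster belongs to *epoch* $e\ge1$ if its mass lies in $(\eta_e,\eta_{e-1}]$.

Fix a nondegenerate cluster $S$ and a point $i\in S$. Let $S_1\supset\dots\supset S_t$ be the jumps strictly below $S$ on the path to $i$. Write

$$p_0=p(S),\quad p_k=\rho(S_k),\quad J_k=\|p_k-p_{k-1}\|,\quad m_k=m(S_k),\quad w_k=w(S_k).$$

Note that $p_t=i$ and that each $J_k$ is positive.

**Lemma 5.6.** *(a) $w_k\le 2\tau(S)\,4^{-k}m_k^{1/12}$. (b) If $S_k$ and $S_{k+1}$ are in the same epoch, then $J_{k+1}\le J_k/2$.*

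A jump is long compared with the width of the cluster it enters. So the rest of the way to $i$ typically has a small component along the jump. That component is

$$Z_k=\Big\langle \frac{p_k-p_{k-1}}{J_k},\ i-p_k\Big\rangle .$$

Define the *budget* of $i$ at $S$ by

$$\Phi_S(i)=\|i-p_0\|+2\sum_{k=1}^t|Z_k|+\sum_{k\ge1:\ m_k\le d^{-12}}\|i-p_k\|.$$

The last sum is needed only for the bound in terms of $d$. The next two lemmas show that the jumps obey an approximate Pythagorean theorem, and that the budget is affordable on average.

**Lemma 5.7.** *We have $\|i-p_k\|\le\Phi_S(i)$ for $0\le k\le t$, and $\sum_kJ_k^2\le2\Phi_S(i)^2$.*

**Lemma 5.8.** *If $X,Y$ are the children of $S$, in either order, then*

$$\sum_{i\in X}\sum_{j\in Y}\frac{\Phi_S(i)}{\|i-j\|}=O\big(|X||Y|\,m(S)^{-3/4}\big).$$

### From Anchors to Lengths

Within an epoch, the first jump pays for all the others. By Cauchy–Schwarz, following the anchors through $E$ epochs therefore costs $O(\sqrt E)$ budgets. After that, we charge only for increases in the maximum displacement of the anchor.

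**Lemma 5.9.** *There are length functions $\ell_1,\ell_2,\dots$ and $\ell_\infty$, all zero below degenerate clusters, such that for every nondegenerate $S$ and $i\in S$:*

*(a) $\ell_E(S,i)\le5\sqrt E\,\Phi_S(i)$. Moreover, $\ell_E$ contracts no pair separated in the first $E$ epochs.*

*(b) $\ell_\infty(S,i)=O(\sqrt{\Lambda(d,0)})\,\Phi_S(i)$. Moreover, $\ell_\infty$ contracts no pair.*

**Proof of Theorem 5.1.** Fix a point $i$ and $x\in(0,1]$. The points separated from $i$ at clusters of mass at most $x$ all lie in one such cluster containing $i$. There are at most $x(n-1)$ of them. Hence

$$\text{at most an $x$ fraction of all pairs are separated at clusters of mass at most $x$.} \tag{2}$$

If $S$ is the cluster at which a uniformly random pair is separated, it follows that $\mathbb E\,m(S)^{-3/4}\le\int_0^1x^{-3/4}dx=4$.

By Lemma 5.5, coincident points are separated only at degenerate clusters. They have distortion $1$ under all the lengths used here. Any other pair, separated at $S$, has $\ell(i,j)=\ell(S,i)+\ell(S,j)$. Summing Lemma 5.8 over both sides of all splits, the average expansion is $O(\sqrt E)$ under $\ell_E$ and $O(\sqrt{\Lambda(d,0)})$ under $\ell_\infty$. Since $\ell_\infty$ contracts no pair, this proves the theorem when $d\le1/\eta$.

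Otherwise $\eta>0$. Let $E\ge1$ be least with $\eta_E\le\eta$, so that $E=O(\Lambda(d,\eta))$. Put

$$\ell=\sum_{s\ge0}2^{-s}\ell_{E+s}.$$

Its average expansion is $O(\sum_s2^{-s}\sqrt{E+s})=O(\sqrt E)$. No pair separated in the first $E$ epochs is contracted, so by (2) at most an $\eta$ fraction of the pairs are contracted.

For $s\ge1$, a pair separated in epoch $E+s$ has contraction at most $2^s$. By (2), these pairs form a fraction at most $\eta_{E+s-1}\le\eta_s$. The average contraction is therefore at most $1+\sum_{s\ge1}2^s\eta_s<3$. Distortion is at most expansion plus contraction, so $\mathrm{cost}_\eta(T)=O(\sqrt E)$. Finally, $\Lambda(d,1)$ is an absolute constant, which gives $\mathrm{cost}(T)=O(1)$. ∎

## 6 The Price of Forbidding Contraction

The doubly logarithmic factor in Theorem 5.1 cannot be improved.

**Theorem 6.1.** *For all $d\ge1$ and $\eta\in[0,1]$, there is an input in $\mathbb R^d$ on which every bisecting $k$-means tree has $\mathrm{cost}_\eta(T)=\Omega(\sqrt{\Lambda(d,\eta)})$.*

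The input consists of $L$ nested levels of simplices in orthogonal subspaces. Two heavy, nearly coincident points sit at the center of each simplex, and the algorithm separates them first. Both must then be close to the corresponding node of the tree. Without contraction, every level has length at least $\frac12$. Typical paths thus have length $\Omega(L)$, while all distances are $O(\sqrt L)$. The proof is in Appendix B.

Theorem 1 of Abraham, Bartal, and Neiman (2007) gives every finite metric a tree with $\mathrm{cost}_0=O(1)$. This extends to repeated points by perturbing them and taking a limit. Hence $\Theta(\sqrt{\Lambda(d,\eta)})$ is also the worst-case approximation ratio of bisecting $k$-means for $\mathrm{cost}_\eta$.

## 7 Local Search Suffices

**Theorem 7.1.** *A stable split of any rational input can be found in deterministic polynomial time. Hence so can a tree satisfying the bounds of Theorem 5.1.*

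For a nondegenerate $S$, the algorithm has three steps.

1. Find a unit vector $v$ with $N_S(f_v)\ge w(S)/3$.
2. Take the threshold split of $f_v$ with the largest gain.
3. While some block move multiplies the gain by more than $1+1/(32|S|^2)$, perform it.

The first step rounds a convex relaxation, in the manner of Nesterov (1998). The analysis is in Appendix C.

This also recovers the theorem of Wang and Moseley (2020) in polynomial time, with a weaker constant. In the notation of Lemma 5.5, their revenue for a pair is

$$\mathrm{rev}(i,j)=\min\Big\{1,\ \frac{\|i-j\|}{\max\{\|i-\rho(X)\|,\|j-\rho(Y)\|\}}\Big\}.$$

Its reciprocal is at most $1+(R(i)+R(j))/\|i-j\|$, where $R(j)=\|j-\rho(X)\|$. By Lemma 5.5 this has average $O(1)$ over the split. Jensen's inequality gives average revenue $\Omega(1)$.

## 8 Ward's Method Poorly Approximates the Distortion Objective

Wang and Moseley (2020) suggested that divisive and linkage-based algorithms may pursue different goals. The next theorem shows this for two algorithms that share the same local criterion.

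**Theorem 8.1.** *For infinitely many $n$, there is an $n$-point Euclidean input on which every tree produced by Ward's method has $\mathrm{cost}(T)=2^{\Omega(n^{1/3})}$.*

The following obstruction applies to all choices of lengths.

**Lemma 8.2.** *Suppose $V$ contains at least $n/8$ copies of each of four distinct points $a,a',b,b'$. Suppose $\|a-a'\|=\|b-b'\|=2$ and $\|a-b\|,\|a'-b'\|\ge H$. If the root of $T$ separates the copies of $a,b$ from those of $a',b'$, then $\mathrm{cost}(T)\ge\frac1{32}\sqrt{H/2}$.*

In the construction for Theorem 8.1, four heavy points repeatedly absorb small batches of outliers. Each batch pulls the centroids farther apart. This postpones the merging of nearby heavy points until the scale has grown exponentially. Both proofs are in Appendix D.

The lemma also rules out other algorithms.

- **Single-linkage.** Take the points $(s,0)$ and $(s,2)$ for $s=0,\dots,H$, and give the four corners multiplicity $H$. Single-linkage completes each row before joining the two, so its cost is $\Omega(\sqrt n)$.
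- **Lloyd's iteration.** Take only the four corners, once each. The split into rows is a fixed point of Lloyd's iteration, and its cost is unbounded as $H$ grows.
- **Random splitting.** On the same four points, a uniformly random split is the split into rows with constant probability. Its expected cost is also unbounded.

## 9 Conclusion

Bisecting $k$-means never examines path lengths, yet its tree can always reproduce the input distances to within a constant factor on average. This explains the algorithm through an objective that was not designed for it, and on which its bottom-up counterpart fails badly.

Some questions remain. Does average-linkage have constant average distortion? What is the best constant in Theorem 5.1? For which $q>1$ can the $q$-th moment of the distortion be kept bounded on the bisecting $k$-means tree?

# Appendix

## A Proving Bisecting $k$-means Approximates the Distortion Objective

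**Proof of Lemma 5.3.** (a) Choose a unit vector $v$ along $\rho(U)-\rho(S)$. Then $\|\rho(U)-\rho(S)\|$ is the mean of $f_v$ on $U$. This is at most $N_U(f_v)\le(|S|/|U|)^{2/3}N_S(f_v)$.

(b) Bound the Euclidean norm by the sum of the absolute values of the $d$ coordinates, and apply Minkowski's inequality.

(c) Let $g|S|$ be the largest gain of a threshold split. Since $f_v$ has mean zero, for $t>0$ the set $U=\{f_v\ge t\}$ is a proper subset of $S$. If it is nonempty, (1) gives $g|S|\ge|U|t^2$. The same holds for $\{f_v\le-t\}$. Therefore

$$N_S(f_v)^{3/2}\le\int_0^\infty\tfrac32t^{1/2}\min\{1,2g/t^2\}\,dt=4(2g)^{3/4},$$

and so $N_S(f_v)\le4\sqrt g$. ∎

**Proof of Lemma 5.5.** We first show that every block $U$ of $X$ with $a:=\|\rho(U)-\rho(X)\|\ge D/4$ satisfies

$$\frac{|U|}{|X|}\,a^2\le4D\,h_X(\rho(U)). \tag{3}$$

Let $u=|U|$ and $b=\|\rho(U)-\rho(Y)\|$. Since $a>0$, we have $U\ne X$. By (1), moving $U$ increases the gain by

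$$G(U,X\setminus U)-G(U,Y)=\frac{u|X|a^2}{|X|-u}-\frac{u|Y|b^2}{|Y|+u}\ \ge\ \frac{u^2a^2}{|X|}-u(b^2-a^2).$$

The current gain is at most $|X|D^2$. By stability, the increase is at most $D^2/(32|X|)\le u^2a^2/(2|X|)$. Since $b^2-a^2=2Dh_X(\rho(U))$, inequality (3) follows. It holds symmetrically for blocks of $Y$.

*Points near the hyperplane.* The function $h_X=-h_Y$ is affine and $1$-Lipschitz, and $h_X(\rho(X))=D/2$. Let $0\le t\le D/4$ and $U=\{x\in X:h_X(x)\le t\}$. If $U$ is nonempty, then $h_X(\rho(U))\le t$, and hence $a\ge D/4$. So (3) gives

$$|\{x\in X:h_X(x)\le t\}|\le\frac{64t}{D}|X|. \tag{4}$$

Taking $t=0$ shows that $h_X>0$ on $X$. Symmetrically, $h_X<0$ on $Y$. Thus the two sides share no location, and $R(i)\ge\|i-\rho(X)\|$. The triangle inequality gives $R(i)\ge D/2$. Since $\rho(S)$ lies between the two centroids, convexity gives $R(i)\ge\|i-\rho(S)\|$.

*Points near $i$.* Fix $i\in X$, and write $R=R(i)$ and $h=h_X(i)$. For $r\le R/2$, let $U=\{j\in Y:\|i-j\|\le r\}$. This set is empty when $r\le h$. If it is nonempty, then $\|\rho(U)-i\|\le r$. It follows that $\|\rho(U)-\rho(Y)\|\ge R/2\ge D/4$ and $h_Y(\rho(U))\le r$. Inequality (3) for $Y$ gives $|U|/|Y|\le16Dr/R^2$.

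Write $\ln_+=\max\{\ln,0\}$. Then

$$\psi(i)=\int_0^\infty\frac{|\{j\in Y:\|i-j\|\le R/\lambda\}|}{|Y|}\,d\lambda\le2+\frac{16D}{R}\ln_+\frac R{2h}.$$

With $z=2R/D\ge1$, this yields

$$\psi(i)\le2+\frac{32}z\Big(\ln z+\ln_+\frac D{4h}\Big)\le14+32\ln_+\frac D{4h}.$$

By (4), for $s>0$ the last logarithm exceeds $s$ on at most a $16e^{-s}$ fraction of $X$. Hence the third moment of $\psi$ is $O(1)$. ∎

**Proof of Lemma 5.6.** The definition of a jump and Lemma 5.3(a) give

$$w_k\le\tfrac14J_km_k^{3/4},\qquad J_{k+1}\le w_k(m_k/m_{k+1})^{2/3}. \tag{5}$$

(a) We have $J_1\le\tau(S)+w(S)m_1^{-2/3}$, and so $J_1m_1^{2/3}\le2\tau(S)$. Suppose that $J_km_k^{2/3}\le2\tau(S)4^{1-k}$. The first inequality in (5) gives $w_k\le2\tau(S)4^{-k}m_k^{1/12}$. If $k<t$, the second gives $J_{k+1}m_{k+1}^{2/3}\le w_k\le2\tau(S)4^{-k}$. This completes the induction.

(b) Within an epoch, $m_{k+1}>m_k^2/2$. By (5),

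$$J_{k+1}\le\tfrac14J_km_k^{3/4}(2/m_k)^{2/3}\le J_k/2. \qquad ∎$$

**Proof of Lemma 5.7.** Expanding the square,

$$\|i-p_{k-1}\|^2=\|i-p_k\|^2+J_k^2+2J_kZ_k\ \ge\ \|i-p_k\|^2+\tfrac12J_k^2-2Z_k^2.$$

Summing the first $k$ of these inequalities gives

$$\|i-p_k\|^2+\tfrac12\sum_{l\le k}J_l^2\le\|i-p_0\|^2+2\sum_{l\le k}Z_l^2\le\Phi_S(i)^2. \qquad ∎$$

**Proof of Lemma 5.8.** Write $\tau=\tau(S)$ and fix $k\ge1$. As $i$ ranges over $X$, the distinct clusters that occur as $S_k$ are disjoint subsets of $X$. All points of one such cluster share $p_{k-1}$ and $p_k$, and $p_k$ is its centroid. The definition of width and Lemma 5.6(a) give

$$N_{S_k}(Z_k)\le w_k\le2\tau4^{-k}.$$

If $m_k\le d^{-12}$, then Lemmas 5.3(b) and 5.6(a) also give

$$N_{S_k}(\|\cdot-p_k\|)\le dw_k\le2\tau4^{-k}.$$

Extend these functions by zero to the points of $X$ whose budget has no such term. By disjointness, the same bounds hold for $N_X$. Minkowski's inequality yields

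$$N_X\big(\Phi_S-\|\cdot-p_0\|\big)\le3\sum_{k\ge1}2\tau4^{-k}=2\tau.$$

By Lemma 5.5, $\|i-p_0\|\le R(i)+\tau$ and $R(i)\ge D/2$. By stability, $\tau\le24D\,m(S)^{-3/4}$. Therefore

$$N_X(\Phi_S/R)\le1+6\tau/D\le145\,m(S)^{-3/4}.$$

The sum in the lemma equals $|X||Y|$ times the mean of $(\Phi_S/R)\,\psi$ over $X$. Hölder's inequality with exponents $\frac32$ and $3$, together with Lemma 5.5, finishes the proof. ∎

**Proof of Lemma 5.9.** By Lemma 5.6(b), the jumps $J_k$ in one epoch sum to at most twice the first of them. Cauchy–Schwarz and Lemma 5.7 then give

$$\sum_{k:\ m_k>\eta_E}J_k\le2\sqrt E\Big(\sum_kJ_k^2\Big)^{1/2}\le3\sqrt E\,\Phi_S(i). \tag{6}$$

We start with (b). Let $\ell_\infty$ give each edge the distance between the anchors of its ends. By the triangle inequality, no pair is contracted. Choose $E=O(\Lambda(d,0))$ with $E\ge1$ and $\eta_E\le d^{-12}$. The jumps not counted in (6) form a final segment of the sequence, and all have $m_k\le d^{-12}$. Since $J_k\le\|i-p_{k-1}\|+\|i-p_k\|$, Lemma 5.7 and the definition of the budget bound their sum by $3\Phi_S(i)$. Hence $\ell_\infty(S,i)\le(3\sqrt E+3)\Phi_S(i)$.

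For (a), call a cluster *large* if its mass exceeds $\eta_E$, and *small* otherwise. The root is large. Set $r(Q)=0$ for large $Q$. For small $Q$ with lowest large ancestor $Q^*$, set

$$r(Q)=\max\{\|p(Q')-p(Q^*)\|:\ Q'\text{ is a cluster with }Q\subseteq Q'\subseteq Q^*\}.$$

Under $\ell_E$, the edge entering a large cluster keeps its $\ell_\infty$ length. The edge entering a small cluster $Q$ has length $r(Q)-r(\text{parent of }Q)$, which is nonnegative.

Suppose $S$ is large, and let $Q^*$ be the lowest large cluster containing $i$. Then

$$\ell_E(S,i)\ge\|p(S)-p(Q^*)\|+\|p(Q^*)-i\|\ge\|p(S)-i\|.$$

So no pair separated at $S$ is contracted.

Now let $S$ be large or small. On the path from $S$ to $i$, the edges entering large clusters contribute at most $3\sqrt E\,\Phi_S(i)$ by (6). The other edges contribute $r(\{i\})-r(S)$. We claim this is at most the diameter of $\{p_0,\dots,p_t\}$.

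The claim is immediate if $S$ is large. If $S$ is small, let $Q'$ attain the maximum defining $r(\{i\})$. When $Q'\supseteq S$, the difference is zero. When $Q'\subset S$, it is at most

$$\|p(Q')-p(Q^*)\|-\|p(S)-p(Q^*)\|\le\|p(Q')-p(S)\|.$$

This proves the claim. By Lemma 5.7 the diameter is at most $2\Phi_S(i)$, and (a) follows.

Finally, a degenerate cluster and all its descendants have tolerance zero. They therefore share one anchor, and all these lengths vanish below that cluster. ∎

## B Proving Contraction is Necessary

This section proves Theorem 6.1.

**Constructing the Input:** Fix an even $L\ge4$. Let $P_0=1$ and

$$r_t=\frac1{16L(L+1)^2P_t^2},\qquad K_t=\frac{7L}{r_t^2},\qquad P_{t+1}=K_tP_t,\qquad n_t=\frac{P_L}{P_t}\quad(0\le t\le L).$$

The origin is the only *site* of level $0$. A site $z$ of level $t<L$ has $K_t$ child sites $z+y$. Here $y$ ranges over the vertices of a regular simplex of unit vectors with sum zero. Each site $z$ of level $t\le L$ also has a unit vector $e_z$. All the simplices and all the vectors $e_z$ lie in mutually orthogonal subspaces.

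For each site $z$ of level $t$, the input contains $n_t$ copies of $z+r_te_z$ and $n_t$ copies of $z-r_te_z$. We call these two groups the *twins* of $z$. Each level has $2P_L$ points, so $n=2(L+1)P_L$. Since $P_{t+1}=L^{O(1)}P_t^5$, we have $\log\log n=O(L)$.

The *branch* $B(z)$ consists of the twins of $z$ and of all its descendant sites. It has centroid $z$ and size $b_t=2(L+1-t)n_t$.

**Lemma B.1.** *In every bisecting $k$-means tree, each branch $B(z)$ is a cluster, and the twins of $z$ are separated at it.*

**Proof.** Let $\Gamma$ be the centered Gram matrix of a set $S$. For a side $A$ of a split, let $\chi=\mathbf 1_A-\frac{|A|}{|S|}\mathbf 1$. By (1), the gain of the split is $\chi^\top\Gamma\chi/\chi^\top\chi$.

The matrix $\Gamma$ is a sum of contributions from the orthogonal subspaces. For a site $z$ of level $t$ with $B(z)\subseteq S$, they are as follows.

- The direction $e_z$ contributes $\alpha_t=2n_tr_t^2$ times a projection. Its range is spanned by the vector that is $+1$ on one twin, $-1$ on the other, and zero elsewhere.
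- If $t<L$, the simplex contributes $\beta_t=b_{t+1}K_t/(K_t-1)$ times a projection. Its range consists of the sum-zero vectors that are constant on each child branch and zero elsewhere.

All these ranges are mutually orthogonal. For $t'>t$, we have $\alpha_{t'},\beta_{t'}<b_{t'}\le b_{t+1}<\beta_t$.

Fix $z$ of level $t<L$. Let $W$ be the union of its child branches, and let $\omega=|W|\ge2n_t$. By the choice of $K_t$,

$$\beta_t\le2b_{t+1}\le\frac{4Ln_t}{K_t}=\tfrac47n_tr_t^2<\frac{\omega}{n_t+\omega}\,n_tr_t^2. \tag{7}$$

We determine the optimal splits of three kinds of sets.

*Case 1: $S=B(z)$.* By Lemma 5.5, an optimal split keeps each twin whole. If both twins are on one side, the gain is at most $\beta_t<n_tr_t^2$. Otherwise one side consists of a twin and $s$ points of $W$. The contributions other than $e_z$ are together at most $\beta_t$ times the projection onto sum-zero vectors supported on $W$. So the gain is at most

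$$b_t\cdot\frac{n_t^2r_t^2+\beta_t\,s(\omega-s)/\omega}{n_t(n_t+\omega)+s(\omega-s)}.$$

For $s\in\{0,\omega\}$ this bound is attained and exceeds $n_tr_t^2$. By (7), it is strictly smaller for all other $s$. Hence an optimal split removes exactly one twin.

*Case 2: $S$ is $W$ together with one twin.* The direction $e_z$ now contributes the eigenvalue $n_tr_t^2\omega/(n_t+\omega)$, whose eigenvector is the centered indicator of the twin. The other contributions are unchanged and orthogonal to it. By (7), the unique optimal split removes the twin.

*Case 3: $S$ is a union of at least two child branches of $z$.* After centering, the simplex contributes $\beta_t$ times the projection onto sum-zero vectors that are constant on these branches. All other eigenvalues are smaller. Hence the optimal splits are exactly those that keep every child branch whole.

A branch of level $L$ consists of just its two twins, which are single points. The lemma follows by induction from the root. ∎

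**Proof of Theorem 6.1.** Let $\ell$ contract no pair. We show that its average distortion is $\Omega(\sqrt L)$, and we may assume that it is at most $L$. Coincident points then have tree distance zero.

Let $\varepsilon$ be the tree distance between the twins of a site $z$ of level $t$. Their pairs alone give

$$\frac{n_t^2\,\varepsilon}{2r_t}\le\frac{Ln^2}2,\qquad\text{so}\qquad\varepsilon\le4L(L+1)^2P_t^2r_t=\tfrac14.$$

By Lemma B.1, both twins are within tree distance $\frac14$ of the node $B(z)$. If $z'$ is a child site of $z$, the twins of $z$ are at Euclidean distance at least $1$ from those of $z'$. Hence $\ell(B(z),B(z'))\ge\frac12$.

Consider two points of levels greater than $L/2$ that lie in different branches of level $1$. Their tree distance is at least $L/2$, and their Euclidean distance is at most $2\sqrt{L+1}$. These pairs form a fraction at least $(\frac25)^2(1-\frac1{K_0})\ge\frac18$ of all pairs. The average distortion is therefore $\Omega(\sqrt L)$.

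Given $d$ and $\eta$, choose the largest even $L\ge4$ for which $n^2<\min\{d,1/\eta\}$. Then $L=\Omega(\Lambda(d,\eta))$, and the input embeds isometrically in $\mathbb R^d$. Also $\eta\binom n2<1$, so no pair may be contracted. If no such $L$ exists, then $\Lambda(d,\eta)=O(1)$ and the theorem is trivial. ∎

## C Proving Local Search Suffices

**Proof of Theorem 7.1.** Assume that $S$ is nondegenerate, and translate it so that $\rho(S)=0$.

*Step 1.* The function

$$F(M)=\frac1{|S|}\sum_{x\in S}(x^\top Mx)^{3/4}$$

is concave on positive semidefinite matrices of trace one. Since $F(vv^\top)=N_S(f_v)^{3/2}$, its maximum is at least $w(S)^{3/2}$. The ellipsoid method finds a feasible $M$ with $F(M)\ge w(S)^{3/2}/2$ in polynomial time. Inverse-polynomial accuracy suffices after scaling, because $w(S)\ge|S|^{-2/3}\max_{x\in S}\|x\|$.

Write $M=\sum_au_au_a^\top$ with the $u_a$ orthogonal. Let $v=\sum_a\sigma_au_a$, where the $\sigma_a$ are $4$-wise independent uniform signs. Then $\|v\|=1$. For each $x$, the variable $\xi=\langle v,x\rangle$ has $\mathbb E\xi^2=x^\top Mx$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2/3)^{1/2}$, and hence $\mathbb E|\xi|^{3/2}\ge(\mathbb E\xi^2/3)^{3/4}$.

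Averaging over $x$ shows that some choice of signs has

$$N_S(f_v)\ge3^{-1/2}2^{-2/3}w(S)>w(S)/2.8.$$

We find it by enumerating a $4$-wise independent family of polynomial size. The gap between $2.8$ and $3$ absorbs the error of working with polynomially many bits.

*Steps 2 and 3.* By Lemma 5.3(c), the initial gain is at least $|S|w(S)^2/144$. The gain only increases, and it is always at most $|S|D^2/4$. Thus $w(S)\le6D$ throughout, and the final split is stable.

Applying (1) and Lemma 5.3(a) to the smaller side shows that every split has gain at most $2|S|^{4/3}w(S)^2$. So there are $O(|S|^2\log|S|)$ moves. Each is found by examining the $O(|S|^2)$ blocks of the current split. ∎

## D Proving Ward's Method is Bad

**Proof of Lemma 8.2.** Fix any lengths and one copy of each of the four points. The sum of their depths equals $\ell(a,a')+\ell(b,b')$, and it is at least $\ell(a,b)+\ell(a',b')$. If $\lambda$ is the largest distortion among these four pairs, then $2H/\lambda\le4\lambda$. So the four distortions sum to at least $\sqrt{H/2}$.

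Now average over the choice of copies. Each of the four types of pair makes up at least a $\frac1{32}$ fraction of all pairs, and the lemma follows. ∎

**Constructing the Input:** Fix an integer $q\ge2$, and let $k=8q$ and $M=q^2k$. Set $a_0=1$ and

$$a_{t+1}=a_t\Big(1+\frac{k(q-1)}{M+(t+1)k}\Big)\qquad(0\le t<q^2).$$

Let $c_t=Ma_t^2$ and $H=a_{q^2}$. Since $a_{t+1}\ge(1+\frac1{4q})a_t$, we have

$$c_{t+1}\ge(1+4/k)\,c_t,\qquad H=2^{\Omega(q)}. \tag{8}$$

There are four *arms*, one for each $u\in\{\pm e_1,\pm e_2\}$. Let $o_u=0$ for $u=\pm e_1$, and $o_u=He_3$ for $u=\pm e_2$. Arm $u$ contains the following points.

- Its *core* consists of $M$ copies of $o_u+u$.
- For $0\le t<q^2$, its *batch* $t$ consists of $k$ points $o_u+qa_tu+y$. The vectors $y$ form a regular simplex centered at zero, with squared side length $2c_t$.

The simplices lie in mutually orthogonal subspaces, all orthogonal to $e_1,e_2,e_3$. In batch $t$ we have $\|y\|^2=(1-1/k)c_t$ and $q^2a_t^2=c_t/k$. So each point of that batch is at squared distance exactly $c_t$ from $o_u$. The total number of points is $n=8M=64q^3$.

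**Proof of Theorem 8.1.** Ward's method first merges each core, at zero cost. Call the cluster containing a core the *trunk* of its arm. We claim that the algorithm then runs in phases $t=0,\dots,q^2-1$, where each merge of phase $t$ adds to some trunk a point of its own batch $t$.

Assume this has held so far, and that some point of a batch $t$ is still a singleton. The recurrence for $a_t$ ensures that each trunk began the phase with centroid $o_u+a_tu$. Its current centroid is $o_u+au+y'$, where $a\ge a_t$ and $y'$ lies in the subspace of its own batch $t$. Its size is at least $M$.

*The claimed merges cost less than $c_t$.* At the start of the phase, the squared distance from a trunk's centroid to each point of its batch is

$$(1-1/k)c_t+(q-1)^2a_t^2<c_t.$$

So the merge cost is below $c_t$. By symmetry, a trunk $A$ always has the same cost $\gamma$ to all remaining points of that batch. Two such points have $G(\{x\},\{x'\})=c_t$. The standard Lance–Williams update for Ward's method gives

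$$G(A\cup\{x\},\{x'\})=\frac{(|A|+1)\gamma+2c_t-\gamma}{|A|+2}.$$

This is below $c_t$ whenever $\gamma$ is.

*Every other merge costs at least $c_t$.* For centroids in different arms, the offsets from their respective points $o_u$ are orthogonal to $e_3$ and have nonpositive inner product. Their squared distance is thus at least the sum of the squared offsets. This gives the first three cases below.

- Two trunks cost at least $\frac M2\cdot2a_t^2=c_t$.
- A trunk and a singleton of another arm cost at least $\frac M{M+1}(a_t^2+c_t)=c_t$.
- Two singletons of different arms cost at least $\frac12\cdot2c_t=c_t$.
- Two singletons of one batch $s\ge t$ cost $c_s\ge c_t$.
- Two singletons from different batches of one arm cost at least $\frac12(1-\frac1k)(c_t+c_{t+1})\ge c_t$, by (8).
- A trunk and a singleton from a later batch of its own arm cost at least $\frac M{M+1}(1-\frac1k)c_{t+1}\ge c_t$, by (8).

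This proves the claim.

After the last phase, the clusters are the four arms. Each has $2M$ points, and their centroids are $\pm He_1$ and $He_3\pm He_2$. Merging opposite arms costs $4MH^2$, and merging any other two costs $3MH^2$. By symmetry, assume that the arms $e_1$ and $e_2$ merge first. Merging their union with either remaining arm costs $\frac{11}3MH^2$. So the arms $-e_1$ and $-e_2$ merge next.

The root therefore separates the cores at $a=e_1$ and $b=He_3+e_2$ from the cores at $a'=-e_1$ and $b'=He_3-e_2$. Each core has $n/8$ points. Lemma 8.2 and (8) give

$$\mathrm{cost}(T)\ge\tfrac1{32}\sqrt{H/2}=2^{\Omega(n^{1/3})}. \qquad ∎$$
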